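# Open-Set Heterogeneous Domain Adaptation from a Rough Random Source: Minimax Rates and a Label-Free Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-set heterogeneous domain adaptation (OSHeDA), the source and target have different feature spaces, and the target contains classes that are never labeled. Existing theory relies on target labels to align the domains and takes the proportion $\lambda$ of known classes as an input. We determine what those labels are worth in a nonparametric model with an unknown smooth nonlinear feature map. The source density is a smooth function plus a rough Gaussian field. The feature map, a smooth shift weight and the unknown-class density are fixed independently of this field, and the source sample is at least as large as the unlabeled target sample. Known and unknown classes may overlap everywhere.

In this model, we give an algorithm that learns $\lambda$ and the full target posterior at a polynomial rate **without any target labels**. Up to logarithms, its rate is minimax optimal even among learners that receive $N$ known-class labels, where $N$ is an explicit power of the unlabeled sample size. In an explicit range of smoothness parameters, it matches fully supervised learning on the target. When the shift weight is bounded below and the feature map is sufficiently smooth, we obtain the minimax rate, up to logarithms, for every number of labels.

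## 1 Introduction

Domain adaptation (DA) uses a well-labeled source domain to learn a predictor for a poorly labeled target domain. In many applications, the two domains are recorded in different formats, and the target also contains classes that the source does not. Pham et al. (2025) named this scenario open-set heterogeneous domain adaptation (OSHeDA). Their example is transfer from digital to paper electrocardiograms in the presence of rare abnormalities.

They bound the target error by the source error, an open-set difference, and divergences between the source and the known part of the target. One divergence involves the joint law of representation and label, from which they conclude that target labels are indispensable. The bound contains population divergences and the unobserved noise of a pseudo-labeler. It therefore leaves the central question open: *when can source data and unlabeled target data replace target labels, and how many labels do they replace?*

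Two classical obstacles suggest a negative answer. Many maps carry one distribution to another, so matching marginals does not determine the alignment. A mixture also has many decompositions, so even a perfect alignment does not determine $\lambda$. The second obstacle is the more serious one, because known-class labels do not remove it.

We show that both can be overcome when the source density has random fine-scale fluctuations that the unknown classes do not share. These fluctuations reappear in the unlabeled target density. Their *position* reveals the feature map, and their *amplitude* reveals how much of the target density belongs to known classes.

Let $d$ and $D$ be the source and target dimensions, $\beta$ the smoothness of the densities, and $\alpha$ that of the shift weight. Suppose there are $n$ unlabeled target points, $m$ labeled known-class target points, and at least $n$ source points. Our results are expressed through

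$$
R(n,m)=\underbrace{n^{-\frac{2\beta}{2\beta+D}}}_{\textbf{unknown-class density}}+\underbrace{n^{-\frac{d}{2\beta+d}}}_{\textbf{known-class proportion}}+\underbrace{(m+N)^{-\frac{2\alpha}{2\alpha+D}}}_{\textbf{shift weight}},\tag{1}
$$

$$
N=n^{(2\alpha+D)/\tau},\qquad \tau=2\alpha+D+2\beta+4\alpha\beta/d .
$$

Our contributions, all within the model of Section 3, are as follows:

- We give a label-free algorithm with excess Brier error $R(n,0)$, up to logarithms. It also estimates $\lambda$, with no separation or irreducibility condition.
- We prove that no learner beats $R(n,m)$ by more than logarithmic factors, even with exact knowledge of the source and the feature map. Hence the first $N$ target labels do not improve the rate.
- We attain $R(n,m)$ for every $m$, up to logarithms, when the weight is bounded below and the map is sufficiently smooth.

## 2 Related Works

**Heterogeneous Domain Adaptation.** Fang et al. (2022) and Pham et al. (2025) prove upper bounds for learners that use target labels. Yao et al. (2025) observe that for several standard methods, the source can be replaced by noise with little effect. Our results describe a setting in which the source density carries information that provably substitutes for labels.

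**Unpaired Alignment.** Distribution matching determines a map only up to measure-preserving transformations (Moriakov, Adler, and Teuwen 2020). Identifiability has been obtained for linear maps (Gulrajani and Hashimoto 2022; Timilsina, Shrestha, and Fu 2024) and for isometries (Syrota et al. 2026). It has also been obtained from several matched conditional distributions (Shrestha and Fu 2024), and from a sparse Jacobian together with one paired example (Shrestha et al. 2026). These results concern domains without unknown classes.

**Open-Set Learning and Mixture Proportions.** Blanchard, Lee, and Scott (2010) identify $\lambda$ under irreducibility, meaning that the unknown-class law contains no positive multiple of the known-class law. Zhu et al. (2023) relax this condition using additional knowledge about the problem. Garg, Balakrishnan, and Lipton (2022) treat open-set label shift. All three work in a common feature space. Our model allows irreducibility to fail, and it does not require samples from the known-class target law.

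**Origins of the Technique.** Recovering a deformation by correlating random texture over local windows is the principle of digital image correlation (Sutton et al. 1983). Anderes and Chatterjee (2009) estimate deformations of a densely observed rough Gaussian field. Barin-Pacela et al. (2024) use density discontinuities to identify latent factors. Our independence assumption is in the spirit of independent causal mechanisms (Janzing et al. 2012). To our knowledge, using the amplitude of such fluctuations to separate unknown classes is new, as is the rate (1).

## 3 Problem Formulation

**Notations.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $|z|_{\mathbb T}$ be the distance from $z$ to $\mathbb Z^d$. Functions on $\mathbb T^d$ are viewed as periodic functions on $\mathbb R^d$. The Hölder norm $\|g\|_{C^t}$ is the maximum of the sup norms of the derivatives of order less than $t$ and the $(t-\lceil t\rceil+1)$-Hölder constants of those of order $\lceil t\rceil-1$. It is applied entrywise to matrices. We write $\sigma_d$ for the $d$-th largest singular value.

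**OSHeDA Setup.** The feature spaces are $\mathcal X^s=\mathbb T^d$ and $\mathcal X^t=[0,1]^D$, with $D\ge d\ge1$. The known classes are $\mathcal Y^s=\{1,\dots,K\}$, and all other target classes are merged into $unk$. Write $\lambda=P_t(Y\in\mathcal Y^s)$ and $P_{t,k}=P_t(\cdot\mid Y\in\mathcal Y^s)$. Given $P_s$ and $P_t$, the learner receives three independent i.i.d. samples:

- $n_s\ge n$ labeled source points $(z_i,y_i)\sim P_s$;
- $m\ge0$ labeled target points from $P_{t,k}$;
- $n$ unlabeled target points $x_i\sim P_t(X)$.

We use the Brier loss $|h(x)-\mathbf 1_y|^2$, where $h(x)$ is a probability vector and $\mathbf 1_y$ is the one-hot label. If $h_t(x)=P_t(Y=\cdot\mid x)$, then the excess error of $h$ over the Bayes predictor is
$$\mathcal E(h)=\mathbb E_{P_t}|h(X)-h_t(X)|^2 .$$

**Statistical Model.** Fix $B\ge2$ and exponents
$$0<\beta\le\alpha,\qquad \gamma\ge1+\alpha\max\{1,\tfrac12+\tfrac2d\}.$$
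For $d\ge4$ the last condition is $\gamma\ge\alpha+1$, the natural relation between a map and its Jacobian.

**Assumption 1 (Rough random source).** *The source has joint density $p_y(z)=p(z)\pi_y(z)$, where $p=p_0+G$. The density $p_0$ and the class probabilities $\pi_y$ are deterministic, with $\|p_0\|_{C^{2\beta}}\le B$ and $\|\pi_y\|_{C^\beta}\le B$. The law of $G$ has density at most $B$ with respect to a centered Gaussian law $\mu$ with covariance*
$$\sum_{k\in\mathbb Z^d\setminus\{0\}}v_k e^{2\pi i k\cdot(z-z')},\qquad v_k=v_{-k},\qquad B^{-1}\le v_k|k|^{2\beta+d}\le B .$$
*Moreover, $B^{-1}\le p\le B$ almost surely.*

The basic example is a periodic Matérn-type field of smoothness $\beta$, conditioned so that $p$ stays within these bounds. We take $B$ large enough for such examples to exist.

**Assumption 2 (Target).** *There are deterministic $f:\mathbb R^D\to\mathbb R^d$ and $w,r:\mathbb R^D\to\mathbb R$ such that the target density on $\mathcal X^t$ is*
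$$P_t(x,y)=\frac{w(x)\,p_y(f(x))}{Z}\quad(y\in\mathcal Y^s),\qquad P_t(x,unk)=\frac{r(x)}{Z},$$
*where $Z$ is the normalizing constant. The norms $\|\nabla f\|_{C^{\gamma-1}}$, $\|w\|_{C^\alpha}$ and $\|r\|_{C^\beta}$ are at most $B$. On $\mathcal X^t$ we have $w,r\ge0$, $w\not\equiv0$, $w+r\ge1/B$ and $\sigma_d(\nabla f)\ge1/B$.*

The map $f$ is the target representation mapping, and it need not be injective. The weight $w$ absorbs the Jacobian, the conditional density of features private to the target, and any smooth selection bias. The unknown classes may occupy regions of their own or overlap the known classes everywhere.

The learner knows $(d,D,K,\alpha,\beta,\gamma,B)$ and none of $p_0,(v_k),\pi,f,w,r,\lambda$. Constants $c,C$ depend only on the known parameters, and $n$ is assumed large in terms of them. Probabilities are over $G$ and the samples. We write
$$\omega=w/Z,\qquad q=(w\cdot p\circ f+r)/Z .$$
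The target marginal $q$ is bounded above, and $q\ge1/(2B^4)$.

## 4 Theoretical Analysis

The learners are defined in Section 5, and the proofs are in Appendix A.

### 4.1 Learning bound for OSHeDA (no target labels)

**Theorem 1.** *Under Assumptions 1 and 2, the learner of Section 5.2 uses no target labels and satisfies, with probability at least $1-1/n$,*
$$\sup_{x\in\mathcal X^t}|\hat h(x)-h_t(x)|^2+|\hat\lambda-\lambda|^2\le(\log n)^C\Big(n^{-\frac{2\beta}{2\beta+D}}+N^{-\frac{2\alpha}{2\alpha+D}}\Big).$$

**Remark 1.** We have $N^{-2\alpha/(2\alpha+D)}=n^{-2\alpha/\tau}$ and $2\alpha/\tau<d/(2\beta+d)$. The expression in parentheses is therefore of order $R(n,0)$.

**Remark 2.** Some restriction on how $r$ depends on $G$ is necessary. Let $f$ be the projection on the first $d$ coordinates. The choices $(w,r)=(1,1)$ and $(w,r)=(\frac12,1+\frac12p\circ f)$ give identical laws for all three samples, but they have $\lambda=\frac12$ and $\lambda=\frac14$. Assumption 2 excludes the second choice, in which the unknown classes copy the source fluctuations. It does allow $r$ to depend on $p_0$.

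### 4.2 Learning bound for OSHeDA (any number of target labels)

**Assumption 3.** *We have $w\ge1/B$ on $\mathcal X^t$, and $\gamma\ge D\max\{\frac d4,\frac12+\frac2d\}$.*

**Theorem 2.** *Under Assumptions 1–3, for every $m\ge0$, the learner of Section 5.3 satisfies, with probability at least $1-1/n$,*
$$\sup_{x\in\mathcal X^t}|\hat h(x)-h_t(x)|^2\le(\log n)^C R(n,m).$$

### 4.3 Lower bound for OSHeDA

**Theorem 3.** *Fix any source satisfying Assumption 1, any $n_s$ and any $m\ge0$. For every learner there is a target satisfying Assumption 2, with $f$ the coordinate projection and $w\ge\frac12$, such that*
$$\mathbb E\,\mathcal E(\hat h)\ge(\log n)^{-C}R(n,m).$$
*This holds even if $P_s$ and $f$ are revealed. If the $n$ unlabeled points are also given their true labels, including $unk$, then the lower bound $c\,n^{-2\beta/(2\beta+D)}$ remains.*

When $D>d$, the map $f$ carries $P_{t,k}$ exactly to $P_s$ in all the hard instances. The lower bound therefore persists when the domain distances of Pham et al. (2025) vanish.

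Since the loss is bounded, Theorems 1 and 2 also hold in expectation. Comparing exponents gives the following.

**Corollary 1.** *Up to logarithmic factors:*

1. *Under Assumptions 1 and 2, the minimax excess error is $R(n,0)$ for all $0\le m\le N$, and it is attained without target labels.*
2. *Under Assumptions 1 and 2, suppose that*
$$\alpha\,(D-4\beta^2/d)\ge\beta\,(D+2\beta).\tag{2}$$
*Then the label-free learner attains $n^{-2\beta/(2\beta+D)}$, which is optimal even with a fully labeled target sample of size $n$.*
3. *Under Assumptions 1–3, the minimax excess error is $R(n,m)$ for every $m\ge0$.*

**Remark 3.** For all $D\ge d\ge4$, condition (2) holds with $(\beta,\alpha,\gamma)=(\frac12,1,2)$ and with $(1,2,3)$. In these cases the unknown nonlinear map, the overlapping unknown classes and the absence of labels together cost only logarithms. At the other extreme, if $4\beta^2>dD$, the middle term of (1) dominates the first. No number of known-class labels then achieves the rate $n^{-2\beta/(2\beta+D)}$.

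**Remark 4.** The number $N$ has a simple interpretation. A target window of side $b$ contains about $(b/\ell)^d$ source fluctuations of width $\ell$. Each is visible above the sampling noise when $n\ell^{2\beta+d}b^{D-d}\ge1$. At the optimal scales there are about $N$ visible fluctuations in total. By (1), each is worth one target label for learning the shift weight.

## 5 Methodology

### 5.1 Objective function

The method uses a filter scale $\ell$ and a window size $b>\ell$, with $1/b$ an integer.

Fix an even smooth function $\psi\ge0$ on $\mathbb R^d$, not identically zero and supported in $\{1\le|\xi|\le2\}$. With $n'=\lfloor n/2\rfloor$, define
$$\Phi(z)=\sum_{k\in\mathbb Z^d}\psi(\ell k)e^{2\pi ik\cdot z},\qquad \hat S(z)=\frac1{n'}\sum_{i\le n'}\Phi(z-z_i),\qquad \hat A=\frac1{n'}\sum_{n'<i\le2n'}\hat S(z_i).$$
Thus $\hat S$ estimates the source fluctuations at scale $\ell$, and $\hat A$ estimates their energy.

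Partition $\mathcal X^t$ into cubes $Q$ of side $b$. On $Q$, write $x=x_Q+bu$ with $u\in[0,1]^D$. Fix a smooth probability density $\kappa$ with compact support in $(0,1)^D$. Let $(e_i)$ be an orthonormal basis in $L^2(\kappa)$ of the polynomials of degree less than $\gamma$.

The candidate set $\Theta_Q$ consists of the polynomial maps $\theta:\mathbb R^D\to\mathbb R^d$ of degree less than $\gamma$ such that:

- the value and all derivatives at $x_Q$ have entries in $b^\gamma\mathbb Z$;
- $\theta(x_Q)\in[0,1]^d$, and the derivatives of positive order at $x_Q$ have entries bounded by $2B$;
- $\sigma_d(\nabla\theta(x_Q))\ge1/(2B)$.

For smooth $\chi$ with compact support in $(0,1)^D$, define the correlation
$$T_Q(\chi,\theta)=\frac1{nb^D}\sum_{i=1}^n\chi\Big(\frac{x_i-x_Q}{b}\Big)\hat S(\theta(x_i)).$$
The alignment objective on $Q$ is $T_Q(\kappa,\theta)$.

### 5.2 Label-free prediction using 2-stage estimation

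Take $b=1/\lceil n^{1/\tau}\rceil$ and $\ell=n^{-(1+2\alpha/d)/\tau}$.

- **Stage 1 (alignment).** On each $Q$, let $\hat f=\hat\theta_Q$, a maximizer of $T_Q(\kappa,\cdot)$ over $\Theta_Q$.
- **Stage 2 (separation).** On each $Q$, let $\hat\omega(x)=\hat A^{-1}\sum_ie_i(u)\,T_Q(\kappa e_i,\hat\theta_Q)$.

The remaining ingredients are standard. Given $k$ weighted points in a unit cube of dimension $d'$, the *projection estimator of order $t$* uses cells of side $1/\lceil k^{1/(2t+d')}\rceil$. On each cell, it projects the weighted empirical measure onto the polynomials of degree less than $t$.

Let $\hat p_y$ be this estimator of order $\beta$ for $n$ source points with weights $\mathbf 1\{y_i=y\}$, and put $\hat p=\sum_y\hat p_y$. Let $\hat q$ be the estimator of order $\beta$ for the unlabeled points, truncated below at $1/(2B^4)$. Set
$$\tilde h_y(x)=\frac{\hat\omega(x)\,\hat p_y(\hat f(x))}{\hat q(x)}\quad(y\in\mathcal Y^s),\qquad \tilde h_{unk}=1-\sum_{y\in\mathcal Y^s}\tilde h_y.\tag{3}$$
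The output $\hat h(x)$ is the Euclidean projection of $\tilde h(x)$ onto the simplex, and $\hat\lambda=1-\frac1n\sum_i\hat h_{unk}(x_i)$. If a denominator vanishes, the output is arbitrary.

For fixed model parameters, the number of operations is polynomial in $n$. The exponent grows with $d$, $D$ and $\gamma$.

### 5.3 Using labeled target data

If $m\le N$, use Section 5.2. Otherwise keep at most $n$ of the labeled points, and run Stage 1 with
$$\ell=n^{-1/(2\beta+d)},\qquad b=1/\lceil\ell^{-c_d/D}\rceil,\qquad c_d=\min\{2,d/2\}.$$

The labeled points have density $\nu\cdot p\circ f$, where $\nu=\omega/\lambda$. They reveal the shape of $\omega$ but not its scale. Let $\hat\nu$ be their projection estimator of order $\alpha$, with weights $1/\max\{\hat p(\hat f(x)),1/B\}$. We take the scale from the unlabeled data:
$$\hat\omega=\hat\nu\cdot\frac{\sum_QT_Q(\kappa,\hat\theta_Q)}{\hat A\sum_Q\int\kappa(u)\hat\nu(x_Q+bu)\,du}.\tag{4}$$
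The prediction is again obtained from (3).

## 6 Conclusion

For rough random sources whose fluctuations are independent of the feature map, the shift weight and the unknown classes, OSHeDA can be solved without target labels and without irreducibility. Equation (1) gives the minimax rate up to logarithms: for $m\le N$ under Assumptions 1 and 2, and for all $m$ with Assumption 3.

The results are theoretical. They assume known smoothness and abundant source data, and they share the dependence on dimension of supervised nonparametric learning. The optimal rate remains open for a scarce source, and in general for $m>N$ without Assumption 3.

## Appendix A: Proofs

We write $X\lesssim Y$ for $X\le C(\log n)^CY$, and $X\asymp Y$ for equality up to constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-M})$ for every fixed $M$. By Assumption 1, an event that holds w.o.p. under $\mu$ also holds w.o.p. in the model.

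We use the following standard facts. The Gaussian ones can be found in Bogachev (1998) and Janson (1997).

- **Fernique's inequality.** A seminorm of a centered Gaussian element exceeds $t$ times its mean with probability at most $2e^{-ct^2}$.
- **Hypercontractivity.** A polynomial $F$ of degree at most two in jointly Gaussian variables satisfies $\Pr(|F-\mathbb EF|>t\sqrt{\operatorname{Var}F})\le Ce^{-ct}$.
- **Cameron–Martin formula.** Let $H$ be a centered stationary Gaussian field on $\mathbb T^d$ with Fourier variances $s_k$, and put $\|g\|_{\mathcal H}^2=\sum_k|\hat g(k)|^2/s_k$. If this is finite, then $\mathbb EF(H)=\mathbb E[F(H-g)W]$ for all $F\ge0$. Here $\log W$ is a function of $H$ that is Gaussian with mean $-\|g\|_{\mathcal H}^2/2$.
- **Band-limited approximation.** Let $g_{<R}$ be the convolution of $g$ with a fixed Schwartz kernel rescaled by $1/R$. The kernel's Fourier transform equals $1$ near $0$ and is supported in the open unit ball. Then $\|g-g_{<R}\|_\infty\le CR^{-t}\|g\|_{C^t}$. If $g$ has frequencies at most $R$, then $\|\nabla^jg\|_\infty\le C_jR^j\|g\|_\infty$.

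### A.1 Additional Lemmas

The field $G$ narrowly fails to belong to $C^\beta$, so we use the norm
$$\|g\|_*=\inf\{\|g_1\|_{C^\beta}+n\|g_2\|_\infty:\ g=g_1+g_2\}.$$
It satisfies $\|g-g_{<R}\|_\infty\le C(R^{-\beta}+n^{-1})\|g\|_*$. The product and chain rules give $\|w\cdot g\circ f\|_*\le C\|g\|_*$.

**Lemma 1.** *(a) Under $\mu$, we have $\mathbb E\|G\|_*^2\lesssim1$. W.o.p., $\|p\|_*$, $\|p_y\|_*$ and $\|q\|_*$ are all $\lesssim1$.*

*(b) Consider $k\le n$ i.i.d. weighted points in dimension $d'$, with bounded density and bounded weights. Suppose the mean of their weighted empirical measure has density $g_1+g_2$, with $\|g_1\|_{C^t}\lesssim1$. Then w.o.p. the projection estimator of order $t$ is uniformly within $\lesssim k^{-t/(2t+d')}+\|g_2\|_\infty$ of $g_1$. In particular, w.o.p.,*
$$\|\hat p_y-p_y\|_\infty\lesssim n^{-\beta/(2\beta+d)},\qquad\|\hat q-q\|_\infty\lesssim n^{-\beta/(2\beta+D)}.$$

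**Proof of Lemma 1.** (a) Let $G_j$ contain the frequencies $2^j\le|k|<2^{j+1}$. Its pointwise variance is at most $C2^{-2j\beta}$. Its supremum is at most twice its maximum on a grid of mesh $c2^{-j}$. Hence
$$\mathbb E\|G_j\|_\infty\le C\sqrt{j+1}\,2^{-j\beta},\qquad\mathbb E\|G_j\|_{C^\beta}\le C\sqrt{j+1}.$$
Put the blocks with $2^{j\beta}\le n^2$ into $g_1$ and the others into $g_2$. This gives $\mathbb E\|G\|_*\lesssim1$. Fernique's inequality and the product and chain rules give the claims.

(b) The projection is bounded on $L^\infty$ and reproduces polynomials, which bounds the bias. Bernstein's inequality for each coefficient and a union bound over cells bound the stochastic error. ∎

Define
$$A=\sum_k\psi(\ell k)v_k,\qquad\rho(z)=A^{-1}\sum_k\psi(\ell k)v_k\cos(2\pi k\cdot z).$$
Under $\mu$, we have $\mathbb E[(\Phi*G)(z)G(z')]=A\rho(z-z')$.

**Lemma 2.** *For small $\ell$, we have $A\asymp\ell^{2\beta}$ and $1-\rho(z)\asymp\min\{1,|z|_{\mathbb T}^2/\ell^2\}$. Both $\Phi$ and $\ell\partial_j\Phi$ have $L^1$ norm at most $C$ and sup norm at most $C\ell^{-d}$.*

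**Proof of Lemma 2.** Let $\check\psi$ be the inverse Fourier transform of $\psi$. Poisson summation gives $\Phi(z)=\ell^{-d}\sum_{j\in\mathbb Z^d}\check\psi((z+j)/\ell)$, and the norm bounds follow.

On the support of the filter, $v_k\asymp\ell^{2\beta+d}$. Thus $A\asymp\ell^{2\beta}$ and $1-\rho(z)\asymp\ell^d(\Phi(0)-\Phi(z))$. For $z\in[-\frac12,\frac12]^d$, the term $j=0$ contributes $\check\psi(0)-\check\psi(z/\ell)\asymp\min\{1,|z|^2/\ell^2\}$. This holds because $\check\psi$ is a multiple of the characteristic function of a symmetric, compactly supported density. The other terms sum to an even function that vanishes at $0$ and is $O(\ell^M|z|^2)$ for every $M$. ∎

Put
$$\zeta(b)=(\ell/b)^{d/2}+(n\ell^{2\beta}b^D)^{-1/2}+\ell^\beta,\qquad\delta=b^\gamma/\ell .$$
Call $(\ell,b)$ *admissible* if $n\ell^{2\beta+d}\ge1$ and each of $b$, $\ell/b$, $\delta$ and $\zeta(b)$ is at most $n^{-c}$. Admissibility implies $\ell^\beta\ge n^{-1/2}$. Note also that $\zeta(1)\le\zeta(b)$.

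Rounding the Taylor polynomial of $f$ modulo $\mathbb Z^d$ gives a deterministic $\theta_Q^*\in\Theta_Q$ with $\sup_Q|\theta_Q^*-f|_{\mathbb T}\le Cb^\gamma$. Let $\Theta_Q^+$ consist of all polynomial maps of degree less than $\gamma$ whose derivatives of positive order at $x_Q$ are bounded by $2B$ and for which $\sigma_d(\nabla\theta(x_Q))\ge1/(3B)$. Define
$$\Delta_Q(\chi,\theta)=\frac{T_Q(\chi,\theta)}A-\int\chi(u)\,\omega(x)\,\rho(\theta(x)-f(x))\,du .$$
Let $\Delta_Q^{(j)}$ be the same expression with $\Phi$ and $\rho$ replaced by $\ell\partial_j\Phi$ and $\ell\partial_j\rho$, and with $A$ unchanged.

The next lemma shows that the correlation measures the known-class amplitude $\omega$, while the unknown classes contribute only noise.

**Lemma 3.** *Fix $\chi$ and admissible scales. W.o.p.:*

*(a) $|\Delta_Q(\chi,\theta)|+\sum_j|\Delta_Q^{(j)}(\chi,\theta)|\lesssim\zeta(b)$ for all $Q$ and all $\theta\in\Theta_Q^+$;*

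*(b) $|b^D\sum_Q\Delta_Q(\chi,\theta_Q^*)|\lesssim\zeta(1)$;*

*(c) $|\hat A/A-1|\lesssim\zeta(1)$.*

**Proof of Lemma 3.** The quantities in (a) are periodic in $\theta(x_Q)$ and $n^C$-Lipschitz in the coefficients of $\theta$. By a net and a union bound, it suffices to treat one fixed pair $(Q,\theta)$. We write the proof for $\Phi$. It uses only the frequency support and the norm bounds of the filter, so it applies to $\ell\partial_j\Phi$ as well.

We treat (a) and (b) together. For (a), use the single cube $Q$ and put $b_0=b$. For (b), use all cubes, put $\theta=\theta_Q^*$ on each $Q$, and put $b_0=1$. Let $\bar\chi(x)=b_0^{-D}\chi(u)$ on the cubes used, and let it be zero elsewhere. In both cases the statistic is $T=\frac1n\sum_i\bar\chi(x_i)\hat S(\theta(x_i))$. We must show that
$$\Big|T/A-\int\bar\chi\,\omega\,\rho(\theta-f)\,dx\Big|\lesssim\zeta(b_0).$$

*Step 1: the image of $|\bar\chi|\,dx$ under $\theta$ has mass at most $C$ and density at most $Cb_0^{-d}$ on $\mathbb T^d$.*

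The mass bound is immediate. By the Cauchy–Binet formula, some $d\times d$ minor of $\nabla\theta(x_Q)$ has absolute value at least $c$. The gradient varies by $O(b)$ on $Q$. Hence $\theta$ is injective, with Jacobian bounded below, on each slice of $Q$ along those $d$ coordinates. Integrating over slices shows that Lebesgue measure on $Q$ has image density at most $Cb^{D-d}$. This proves the claim in case (a).

The same argument, applied to $f$ on cubes of small constant side, gives $\operatorname{vol}\{x\in\mathcal X^t:|f(x)-z|_{\mathbb T}\le Cb\}\le C'b^d$. So each $z$ lies in at most $Cb^{d-D}$ of the images $\theta_Q^*(Q)$. This proves the claim in case (b).

*Step 2: cancellation.* For a function $g$ on $\mathbb R^D$, let
$$\Gamma_g(z)=A^{-1}\int\bar\chi(x)\,\Phi(\theta(x)-z)\,g(x)\,dx .$$
Its frequencies satisfy $1\le\ell|k|\le2$. We claim that
$$\|\Gamma_g\|_1\le C\ell^{-\beta}\|g\|_*,\qquad\|\Gamma_g\|_\infty\le C\ell^{-\beta}b_0^{-d}\|g\|_*.\tag{5}$$

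After multiplying by a fixed cutoff that equals $1$ on $\mathcal X^t$, we may assume that $g$ has bounded support. Take $R=1/(8B\ell)$. The function $g-g_{<R}$ is bounded by $C\ell^\beta\|g\|_*$. Its contribution satisfies (5) by Step 1, Lemma 2 and Young's inequality.

The Fourier transform of $g_{<R}$ has $L^1$ norm at most $C\ell^{-D}\|g\|_*$. Its contribution is therefore a combination, with total weight at most $n^C\|g\|_*$, of integrals
$$\int\chi(u)\exp\big(2\pi i[k\cdot\theta(x_Q+bu)+b\,\xi\cdot u]\big)\,du,\qquad 1\le\ell|k|\le2,\quad|\xi|\le R .$$
The expression in brackets is $b/\ell$ times a function of $u$ whose derivatives of positive order are bounded. Since $\sigma_d(\nabla\theta)\ge1/(4B)$ on $Q$, the gradient of that function has norm
$$\ell\,|\nabla\theta^{\top}k+\xi|\ge\frac1{4B}-\frac1{8B}.$$
Repeated integration by parts bounds each integral by $C_M(\ell/b)^M$ for every $M$. As $\ell/b\le n^{-c}$, this contribution is negligible, and (5) follows.

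*Step 3: sampling noise.* Since $\Phi*p_{<1/\ell}=0$, Lemma 1 gives $\|\Phi*p\|_\infty\lesssim\ell^\beta$. Bernstein's inequality on a net gives $\|\hat S-\Phi*p\|_\infty\lesssim(n\ell^d)^{-1/2}\le\ell^\beta$. Thus $\|\hat S/A\|_\infty\lesssim\ell^{-\beta}$ w.o.p.

Condition on $G$ and the source sample. Then $T/A$ is an average of i.i.d. terms of size $\lesssim\ell^{-\beta}b_0^{-D}$ and variance $\lesssim\ell^{-2\beta}b_0^{-D}$. Its conditional mean is $\frac1{n'}\sum_{i\le n'}\Gamma_q(z_i)$.

Given $G$, this mean is itself an average of i.i.d. terms. By (5), they obey the same bounds with $d$ in place of $D$. We have $n\ell^{2\beta}b_0^D\ge1$, so two applications of Bernstein's inequality give, w.o.p.,
$$\Big|T/A-\int\Gamma_q\,p\Big|\lesssim(n\ell^{2\beta}b_0^D)^{-1/2}.$$

*Step 4: the smooth part of the source.* By the frequency support of $\Gamma_q$,
$$\Big|\int\Gamma_q\,p_0\Big|\le\|\Gamma_q\|_1\,\|p_0-(p_0)_{<1/\ell}\|_\infty\lesssim\ell^{-\beta}\ell^{2\beta}=\ell^\beta .$$

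*Step 5: the random part of the source.* Put $g_0=w\cdot p_0\circ f+r$, which is deterministic. Then $Z\int\Gamma_qG$ equals
$$F=\int\Gamma_{g_0}G+\int\Gamma_{w\cdot G\circ f}\,G .$$
Under $\mu$, this is a Gaussian polynomial of degree two with mean $\int\bar\chi\,w\,\rho(\theta-f)\,dx$. For any fixed $g$, (5) gives
$$\mathbb E\Big(\int\Gamma_gG\Big)^2=\sum_kv_k|\hat\Gamma_g(k)|^2\le C\ell^{2\beta+d}\|\Gamma_g\|_1\|\Gamma_g\|_\infty\le C(\ell/b_0)^d\|g\|_*^2.\tag{6}$$
This bounds the variance of the linear term of $F$.

For independent standard Gaussian vectors $\xi,\xi'$ and any matrix $M$,
$$\operatorname{Var}(\xi^{\top}M\xi)=\operatorname{tr}(M^2)+\operatorname{tr}(MM^{\top})\le2\,\mathbb E(\xi^{\top}M\xi')^2 .$$
The quadratic term of $F$ is a finite sum of products of jointly Gaussian variables. Its variance is therefore at most $2\,\mathbb E(\int\Gamma_{w\cdot G'\circ f}\,G)^2$, where $G'$ is an independent copy of $G$. By (6) and Lemma 1, this is $\lesssim(\ell/b_0)^d$.

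Hypercontractivity now gives $|F-\mathbb EF|\lesssim(\ell/b_0)^{d/2}$ w.o.p. Dividing by $Z\asymp1$ and adding Steps 3 and 4 proves (a) and (b).

For (c), regard the second half of the source sample as a target sample on $\mathbb T^d$, with $\bar\chi=w=1$, $r=0$, $\theta=f=\mathrm{id}$ and $b_0=1$. Then $\Gamma_g=A^{-1}\Phi*g$ satisfies (5) directly, and Steps 3–5 apply. ∎

For a cube $Q$, define
$$\bar\omega=\sup_Q\omega,\qquad\Lambda_Q(\theta)=\int\kappa\,\omega\,\big(1-\rho(\theta-f)\big)\,du\ge0 .$$
With this notation,
$$T_Q(\kappa,\theta)/A=\int\kappa\,\omega\,du-\Lambda_Q(\theta)+\Delta_Q(\kappa,\theta).\tag{7}$$

**Lemma 4.** *Let the scales be admissible and write $\zeta=\zeta(b)$. There is a power $L$ of $\log n$ such that w.o.p., for every $Q$:*

*(a) $\Lambda_Q(\theta_Q^*)\le C\bar\omega\delta^2$ and $\Lambda_Q(\hat\theta_Q)\lesssim\zeta+\delta^2$;*

*(b) if $\bar\omega\ge L(\zeta+b^\alpha)$, then $\sup_Q|\hat f-f|_{\mathbb T}\le2\ell$, and moreover*
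$$\sup_Q|\hat f-f|_{\mathbb T}\lesssim\ell\,(\delta+\zeta/\bar\omega),\qquad|\Delta_Q(\kappa,\hat\theta_Q)-\Delta_Q(\kappa,\theta_Q^*)|\lesssim\zeta\,(\delta+\zeta/\bar\omega).$$

**Proof of Lemma 4.** We drop the index $Q$. The bound on $\Lambda(\theta^*)$ follows from Lemma 2. Since $\hat\theta$ is a maximizer, (7) gives
$$\Lambda(\hat\theta)\le\Lambda(\theta^*)+\Delta(\kappa,\hat\theta)-\Delta(\kappa,\theta^*).\tag{8}$$
Together with Lemma 3(a), this proves (a).

For (b), shift $\hat\theta$ by an integer vector so that $P=\hat\theta-\theta^*$ has $P(x_Q)\in[-\frac12,\frac12]^d$. Since $P$ varies by $O(b)$ on $Q$, we have $|P|_{\mathbb T}\ge|P|/2$ there. Put $U=\sup_Q|P|/\ell$ and $t=\min\{1,U\}$. We claim that
$$|\Delta(\kappa,\hat\theta)-\Delta(\kappa,\theta^*)|\lesssim\zeta t.\tag{9}$$

For $U\ge1$, this is Lemma 3(a). For $U<1$, equivalence of norms on polynomials gives $|\nabla P|\le C\ell/b$ on $Q$. Hence $\theta^*+sP\in\Theta_Q^+$ for $0\le s\le1$. Expand $P_j/\ell=\sum_ic_{ji}e_i(u)$, where $|c_{ji}|\le CU$. Then
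$$\frac{d}{ds}\Delta(\kappa,\theta^*+sP)=\sum_{i,j}c_{ji}\,\Delta^{(j)}(\kappa e_i,\theta^*+sP),$$
and Lemma 3(a) proves (9).

By compactness, there is $c>0$ such that every polynomial $g$ of degree less than $\gamma$ satisfies $|g|\ge c\sup_{[0,1]^D}|g|$ on a set of $\kappa$-measure at least $3/4$. Apply this to the largest coordinate of $P$. Apply it also to the Taylor polynomial of $\omega$, which is within $Cb^\alpha$ of $\omega$. Since $\bar\omega\ge Lb^\alpha$, both $\omega\ge c\bar\omega$ and $|P|\ge cU\ell$ hold on a set of $\kappa$-measure at least $1/2$. Lemma 2, (8) and (9) give
$$c\,\bar\omega t^2\le\int\kappa\,\omega\min\{1,|P|_{\mathbb T}^2/\ell^2\}\,du\le C\big(\Lambda(\hat\theta)+\bar\omega\delta^2\big)\lesssim\bar\omega\delta^2+\zeta t .$$

Thus $t\lesssim\delta+\zeta/\bar\omega$, with an implied factor that does not depend on $L$. For large enough $L$, this forces $t<1$, so $U=t$. The conclusions follow from (9) and the bound $|\hat f-f|_{\mathbb T}\le\ell U+C\ell\delta$. ∎

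### A.2 Proof of main theorems

**Proof of Theorem 1.** Put $\varepsilon=n^{-\beta/(2\beta+D)}+n^{-\alpha/\tau}$. The scales of Section 5.2 satisfy
$$(\ell/b)^{d/2}\asymp(n\ell^{2\beta}b^D)^{-1/2}\asymp b^\alpha,\qquad n\ell^{2\beta+d}=n^{(D-d)/\tau},\qquad\ell\le n^{-1/(2\beta+D)} .$$
The condition on $\gamma$ gives $\delta\asymp b^{\gamma-1-2\alpha/d}\le b^{\alpha/2}$. So the scales are admissible, and $\zeta(b)+\delta^2\le C\varepsilon$. All statements below hold w.o.p.

Since $\kappa\,\omega\,(1-\rho)\ge0$ and each $e_i$ is bounded, Lemmas 3(a) and 4(a) give
$$\Big|\frac{T_Q(\kappa e_i,\hat\theta_Q)}A-\int\kappa e_i\,\omega\,du\Big|\le C\Lambda_Q(\hat\theta_Q)+|\Delta_Q(\kappa e_i,\hat\theta_Q)|\lesssim\varepsilon .$$
The projection $\sum_ie_i\int\kappa e_i\omega\,du$ is uniformly within $Cb^\alpha$ of $\omega$ on $Q$. With Lemma 3(c), we obtain $\|\hat\omega-\omega\|_\infty\lesssim\varepsilon$.

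Next, Lemma 1(a) gives
$$|p_y(z)-p_y(z')|\lesssim|z-z'|_{\mathbb T}^{\min\{\beta,1\}}+1/n.\tag{10}$$
We deduce that $\omega\,|p_y\circ\hat f-p_y\circ f|\lesssim\varepsilon$ on every cube. This is immediate if $\bar\omega<L(\zeta+b^\alpha)$. Otherwise Lemma 4(b) applies. For $\beta\le1$, use $|\hat f-f|_{\mathbb T}\le2\ell$. For $\beta>1$, use $\bar\omega|\hat f-f|_{\mathbb T}\lesssim b^\gamma+\ell\zeta\lesssim\varepsilon$.

Combining these bounds with Lemma 1(b) yields
$$\|\hat\omega\cdot\hat p_y\circ\hat f-\omega\cdot p_y\circ f\|_\infty+\|\hat q-q\|_\infty\lesssim\varepsilon .$$
Both $q$ and $\hat q$ are bounded below, and $h_{t,y}=\omega\cdot p_y\circ f/q$. Hence $\|\tilde h-h_t\|_\infty\lesssim\varepsilon$. Projection onto the simplex does not increase this error.

Finally, $1-\lambda=\mathbb E_{P_t}h_{t,unk}(X)$. Hoeffding's inequality, applied to $h_{t,unk}$ given $G$, gives $|\hat\lambda-\lambda|\lesssim\varepsilon+n^{-1/2}\lesssim\varepsilon$. ∎

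**Proof of Theorem 2.** For $m\le N$, use Theorem 1. Since $\alpha\ge\beta$, we have $R(n,m)\asymp R(n,n)$ for $m\ge n$. We may therefore assume $N<m\le n$.

With the scales of Section 5.3, put $\varepsilon'=\ell^{d/2}+\ell^\beta$. Then $\varepsilon'^2\le CR(n,m)$, and
$$\zeta(1)\asymp\varepsilon',\qquad\zeta=\zeta(b)\le C(\ell^{(d-c_d)/2}+\ell^\beta),\qquad b^\gamma\le\ell^{\max\{d/2,\,1+d/4\}} .$$
The last inequality is the condition on $\gamma$ in Assumption 3. The scales are admissible, and each of $\zeta^2$, $\delta^2$, $\ell\zeta$ and $\ell\delta$ is at most $C\varepsilon'$.

Since $\omega\ge c$, Lemma 4(b) applies on every cube. It gives $|\hat f-f|_{\mathbb T}\lesssim\min\{\ell,\varepsilon'\}$. By (10) and Lemma 1(b),
$$\|\hat p_y\circ\hat f-p_y\circ f\|_\infty\lesssim\varepsilon'.\tag{11}$$

*Shape.* Condition on $G$, the source sample and the unlabeled sample. By (11), the mean of the weighted labeled measure has a density that is uniformly within $\lesssim\varepsilon'$ of $\nu$. Also $\lambda\ge c$, so $\|\nu\|_{C^\alpha}\le C$. Lemma 1(b) gives
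$$\|\hat\nu-\nu\|_\infty\lesssim m^{-\alpha/(2\alpha+D)}+\varepsilon' .$$

*Scale.* Maximizing over $\theta$ creates only a second-order bias. Indeed, (7) and Lemma 4 give
$$0\le\frac{T_Q(\kappa,\hat\theta_Q)-T_Q(\kappa,\theta_Q^*)}A\lesssim\delta^2+\zeta(\delta+\zeta)\lesssim\varepsilon' .$$
Now average (7) at $\theta_Q^*$ over the cubes, and apply Lemma 3(b) and (c):
$$\Big|b^D\sum_Q\frac{T_Q(\kappa,\hat\theta_Q)}{\hat A}-\lambda\,b^D\sum_Q\int\kappa\,\nu\,du\Big|\lesssim\varepsilon' .$$

Since $\nu\ge c$, formula (4) gives $\|\hat\omega-\omega\|_\infty\lesssim m^{-\alpha/(2\alpha+D)}+\varepsilon'$. Using (11) and the bound on $\hat q$, we conclude as in Theorem 1. ∎

**Proof of Theorem 3.** It suffices to prove a lower bound for each term of (1) separately. Write $x=(z,x')\in[0,1]^d\times[0,1]^{D-d}$ and take $f(x)=z$.

We place a prior on $(w,r)$ that does not depend on $G$. We then condition on a source with $\|p\|_*\lesssim1$, an event of probability at least $1/2$. Given this source, the source sample carries no information about $(w,r)$.

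Let $a=wp/(wp+r)$ be the known-class posterior, and let $\hat a=1-\hat h_{unk}$. Then $\mathcal E(\hat h)\ge c\|\hat a-a\|_2^2$. We use two standard facts (Tsybakov 2009, Chapter 2):

- If two unnormalized densities lie between positive constants, the squared Hellinger distance between their normalizations is at most $C$ times their squared $L^2$ distance.
- Suppose the squared Hellinger distances between two instances, summed over all observations, are at most a small constant. Then the two expected losses $\|\hat a-a\|_{L^2(Q)}^2$ sum to at least $c\|a_0-a_1\|_{L^2(Q)}^2$. This is Le Cam's bound.

Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. For a cube $Q=I\times V$ of side $b$, let $\varphi_Q(x)=\varphi_I(z)\varphi_V(x')$ be the product of its rescaled copies. If $D=d$, put $\varphi_V=1$. Let the $\sigma_Q\in\{0,1\}$ be independent fair bits.

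*First term.* Take
$$w=1,\qquad r=1+\eta\sum_Q\sigma_Q\varphi_Q,\qquad b=1/\lceil n^{1/(2\beta+D)}\rceil,\qquad\eta=cb^\beta .$$
Flipping one bit leaves $P_{t,k}$ unchanged. It changes the joint law $P_t(X,Y)$ by at most $C\eta^2b^D$ in squared Hellinger distance, which is a small multiple of $1/n$. It changes $a$ by at least $c\eta|\varphi_Q|$. Le Cam's bound, summed over the cubes, gives risk at least $c\eta^2$. This holds even if all $n$ points are labeled.

*A prior for the other two terms.* We hide a change in $w$ inside the random fluctuations of $r$. For parameters $\ell\le b$ and $\eta$ chosen below, let
$$w=1+\eta\sum_Q\sigma_Q\varphi_Q,\qquad r=1+\sum_V\varphi_V(x')H_V(z).$$
The $H_V$ are independent centered stationary Gaussian fields on $\mathbb T^d$, independent of the bits, with Fourier variances
$$s_k=(\log n)^{-6}\,(|k|+1/b)^{-2\beta-d}\,(1+\ell|k|)^{-2}.$$
We also allow $b=1$, in which case there is one cube and we set $\varphi_Q=\varphi_I=\varphi_V=1$. In both applications, $c\,n^{-1/2}\le\ell^\beta\le n^{-c}$.

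Split $H_V$ into dyadic blocks at frequencies $R=2^j/b$, where the first block contains all $|k|\le1/b$. As in Lemma 1, the product of $\varphi_V$ and the block at $R$ has expected $C^\beta$ norm at most
$$C(\log n)^{-3}\sqrt{\log(2R)}\,/(1+\ell R).$$
Summing over blocks gives $\mathbb E\|\varphi_VH_V\|_{C^\beta}\le C(\log n)^{-3/2}$. The $\varphi_V$ have disjoint supports. By Fernique's inequality and a union bound, the event
$$\mathcal A=\{\|r-1\|_{C^\beta}\le1/2\}$$
has probability at least $0.99$. On $\mathcal A$ the instance satisfies Assumption 2, provided $\eta\le cb^\alpha$. We count losses only on $\mathcal A$.

*Hiding one bit.* Let $R_*$ be the largest $R=2^j/b$ with $R\le1/\ell$. Put $p_{\rm lo}=p_{<R_*}$ and $p_{\rm hi}=p-p_{\rm lo}$, so that $\|p_{\rm hi}\|_\infty\lesssim\ell^\beta$. Fix $Q=I\times V$ and all other bits. We compare the two instances
$$(\sigma_Q=0,\ H_V)\qquad\text{and}\qquad(\sigma_Q=1,\ H_V-g),\qquad g=\eta\,\varphi_I\,p_{\rm lo}.$$
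Only this comparison depends on $p$; the prior does not.

To bound $\|g\|_{\mathcal H}$, write $p_{\rm lo}$ as a telescoping sum of blocks $p^R$ over dyadic $R\in[1/b,R_*]$. The first block is $p_{<1/b}$ and is bounded. The others are $p_{<R}-p_{<R/2}$ and have sup norm $\lesssim R^{-\beta}$. For each block and each integer $j\ge0$,
$$\|\nabla^j(\varphi_Ip^R)\|_2\le C_jR^jb^{d/2}\|p^R\|_\infty,\qquad s_k^{-1}\lesssim R^{2\beta+d}(1+|k|/R)^{2\beta+d+2}.$$
Parseval's identity gives $\|\varphi_Ip^R\|_{\mathcal H}\lesssim R^{\beta+d/2}b^{d/2}\|p^R\|_\infty$. Summing over blocks,
$$\|g\|_{\mathcal H}\lesssim\eta\big(b^{-\beta}+(b/\ell)^{d/2}\big).\tag{12}$$

Suppose both instances lie in $\mathcal A$. Their unnormalized target marginals $\tilde q_0,\tilde q_1$ differ by $\eta\varphi_Qp_{\rm hi}$. The total squared Hellinger distance between the data is therefore
$$\lesssim n\eta^2b^D\ell^{2\beta}+m\eta^2b^D\,\mathbf 1\{b<1\}.\tag{13}$$
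The second term vanishes for $b=1$ because a constant factor in $w$ does not change $P_{t,k}$. The posteriors, however, are separated. With $w_0$ the weight of the first instance,
$$|a_1-a_0|=\frac{\eta|\varphi_Q|\,p}{\tilde q_1}\,\Big|1-\frac{w_0\,p_{\rm hi}}{\tilde q_0}\Big|\ge c\,\eta|\varphi_Q| .$$

Suppose now that $\|g\|_{\mathcal H}\le1$ and that the distance in (13) is at most a small constant. Write $H-g$ for the collection of fields with $H_V$ shifted. Let $J_\sigma(H)$ be the expected loss on $Q$ when $\sigma_Q=\sigma$, multiplied by the indicator of $\mathcal A$. By the Cameron–Martin formula,
$$\mathbb EJ_0(H)+\mathbb EJ_1(H)=\mathbb E\big[J_0(H)+W\,J_1(H-g)\big].$$
We have $\Pr(W\ge e^{-1/2})\ge1/2$. The same formula also gives
$$\Pr(W\ge e^{-1/2},\ H-g\notin\mathcal A)\le e^{1/2}\Pr(H\notin\mathcal A)\le0.02 .$$
So with probability at least $0.4$, both instances lie in $\mathcal A$ and $W\ge e^{-1/2}$. On this event, Le Cam's bound gives $J_0(H)+J_1(H-g)\ge c\eta^2b^D$. Averaging over the other bits and summing over the $b^{-D}$ cubes, the Bayes risk is at least $c\eta^2$.

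It remains to choose the parameters. Let $L$ be a sufficiently large power of $\log n$.

*Second term.* Take $b=1$, $\ell=n^{-1/(2\beta+d)}$ and $\eta=\ell^{d/2}/L$. Both (12) and (13) are small for every $m$, and $\eta^2=L^{-2}n^{-d/(2\beta+d)}$.

*Third term.* For $m>n$, this term is dominated by the first, so assume $m\le n$. Put $b_1=n^{-1/\tau}$ and $\ell_1=b_1^{1+2\alpha/d}$, and take
$$b=1/\big\lceil(m+N)^{1/(2\alpha+D)}\big\rceil\le b_1,\qquad\ell=\min\{b,\ell_1\},\qquad\eta=b^\alpha/L .$$
Then $b^{-\beta}\le b^{-\alpha}$ and $(b/\ell)^{d/2}\le b_1^{-\alpha}\le b^{-\alpha}$, so (12) is small. Moreover,
$$nb^{2\alpha+D}\ell^{2\beta}\le nb_1^\tau=1,\qquad mb^{2\alpha+D}\le1,$$
so (13) is small. The risk is at least $cL^{-2}(m+N)^{-2\alpha/(2\alpha+D)}$.

Finally, if $D>d$, then $\int w(z,x')\,dx'$ is constant in $z$ in all three constructions, because $\int\varphi=0$. Thus $f$ carries $P_{t,k}$ exactly to $P_s$, as stated after the theorem. ∎
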